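# How Fine a Mesh Does the Unseen Estimator Need?

Claude

*Autonomous unpublished manuscript*

The "unseen" estimator of Valiant and Valiant [1] estimates the entropy of a distribution on at most $n$ elements from $k$ draws, without knowing $n$. It solves two linear programs, governed by a mesh of probabilities and a slack $\alpha$. Its $O(n/\log n)$ sample bound is proved for a very fine mesh, while experiments suggest that the mesh hardly matters. We show that in the worst case it does. For a geometric mesh of ratio $1+\eta$, the error has a threshold at $\alpha\approx\eta^2\sqrt k$. Polynomially below this threshold, the entire advantage over the empirical estimator is lost.

In this note, A) we compare our results with previous work; B) we state how the error depends on the two parameters; C) we prove that, below the threshold, $\Omega(n\log n/\log(2/\eta))$ draws are needed; D) we prove a matching upper bound there, and the minimax rate above the threshold, for a version with a fixed frequency cutoff, $\eta\le 1/\mathrm{polylog}\,k$ and $\alpha\le k^{1/2-\Omega(1)}$; and E) we show that the published implementation, with its programs solved exactly, needs $n^{3-o(1)}$ draws.

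## A Comparison with previous work

The empirical estimator needs $\Theta(n)$ draws to estimate entropy to a small constant [3], and the optimal number is $\Theta(n/\log n)$ [2]. For $k\gtrsim n/\log n$, the minimax root-mean-square error has order $n/(k\log k)+\log n/\sqrt k$ [4, 5]. Several methods that first recover a histogram also have optimal guarantees for entropy, including local moment matching [6] and a localized nonparametric maximum likelihood estimator [7].

The program in [2] takes $n$ as input. The estimator of [1] replaces this input by Occam's razor: it finds the best possible fit to the data, and then minimizes support size among fits that are at most $\alpha$ worse. The addendum to [1] proves entropy error $O(1/\sqrt c)$ at $k=cn/\log n$, using mesh spacing $1/k^2$ and a polynomially large tolerance. Its code uses $\eta=0.1$ and $\alpha=0.5$, and its Section B reports that performance is insensitive to these choices.

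We know of no earlier lower bound for this estimator beyond the minimax bound. Ours exceed that bound by at least a factor of order $\log n$. They hold for *every* feasible point of the second program, so they also cover the one-program and minimum-entropy variants in the addendum. Above the threshold, we improve the entropy error from $O(1/\sqrt c)$ to the optimal $O(1/c)$. The lower bounds are asymptotic and specific to this family of estimators. They contradict neither the theorem nor the plots of [1].

Several of our tools are borrowed. Moment matching and padding with one heavy element are used as in [2, 4]. Locating mass with nonnegative polynomials is the classical Chebyshev–Markov–Stieltjes method [8]. The upper bound follows the plan of the addendum, with the Fejér kernel in place of its Chebyshev bumps. The new ingredient is a construction in which small rounding errors on moderately frequent elements force every near-optimal fit to invent a large mass of extremely rare elements.

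## B Dependence on the parameters

Let $\mathcal D^n$ denote the distributions with at most $n$ elements, and let $\mathcal F_i$ be the number of elements seen exactly $i$ times. We measure a probability $x$ in units $\lambda=kx$. A histogram with $h(x)$ elements of probability $x$ is encoded by the measure $\nu\{kx\}=kx\,h(x)$. Its support size is $\int d\nu/\lambda$, its entropy is $\frac1k\int\log(k/\lambda)\,d\nu$, and its expected fingerprint under Poisson sampling is

$$\varphi_i(\nu)=\int \frac{e^{-\lambda}\lambda^{i-1}}{i!}\,d\nu(\lambda).$$

We write $|\nu|$ for total mass and $\nu_p$ for the measure of a distribution $p$. As in [1], the smallest allowed probability is $1/k^2$. Thus a *mesh* is a discrete set with least point $1/k$. The *geometric mesh* is $\{(1+\eta)^j/k:j\ge0\}$, where $0<\eta\le1$.

**Definition 1.** Some elements are assigned their empirical probabilities, according to one of two rules.

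* The *sparse rule* is the one in the code of [1]. An index $i$ is sparse if $\sum_{|j-i|\le\lceil\sqrt i\rceil}\mathcal F_j<2\sqrt i$. Elements with sparse counts are treated empirically, and those entries of $\mathcal F$ are then set to zero. If $i_{\max}$ indexes the last remaining nonzero entry, the *rows* are $1,\dots,i_{\max}+\lceil\sqrt{i_{\max}}\rceil$. The mesh ends at its first point that is at least $i_{\max}$.
* The *cutoff rule* is modeled on Algorithm 2 of [1]. Let $B=\lceil\log^{15}k\rceil$. Elements seen more than $B+2B^{2/3}$ times are treated empirically, and mesh points above this value are discarded. The rows are $1,\dots,B$.

**Definition 2.** Let $M$ be the number of draws of elements not treated empirically. A *candidate* is a nonnegative measure $\nu$ on the mesh with $|\nu|=M$. The *misfit* of any measure is

$$D(\nu)=\sum_{\text{rows }i}w_i\,|\varphi_i(\nu)-\mathcal F_i|,\qquad w_i=(\mathcal F_i+1)^{-1/2}.$$

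Let $D_{\rm opt}$ be the least misfit of a candidate. A candidate is *admissible* if $D(\nu)\le D_{\rm opt}+\alpha$. The estimator returns an admissible candidate of least support size. We write $\hat H(\nu)$ for the entropy of $\nu$ together with the empirical part.

Our main result is the following.

**Theorem 1.** *For every $\epsilon>0$ there is $c>0$ such that the following holds for large $k$. Let $n\le k$, $0<\eta\le1$ and $\alpha\ge0$ satisfy*

$$\eta^2\sqrt n\ \ge\ k^{\epsilon}(1+\alpha).\tag{1}$$

*Use the geometric mesh with either rule. Then there is $p\in\mathcal D^n$ for which, with probability at least $1-1/k$, every admissible $\nu$ has*

$$\hat H(\nu)-H(p)\ \ge\ c\,\frac nk\cdot\frac{\log k}{\log(2/\eta)}.$$

Redistributing the mesh points does not recover the saving, provided no large holes are left.

**Theorem 2.** *Fix $a>0$ and $b\ge0$ with $2a+b<1/2$. Use the cutoff rule, $\alpha\le k^b$, and any mesh of at most $k^a$ points that meets $[y,(1+\log^{-4}k)y]$ for every $y\in[\log^{-2}k,\,2\log k]$. For large $k$ and $k/\log^2k\le n\le k$, there is $p\in\mathcal D^n$ for which, with probability at least $1-1/k$, every admissible $\nu$ has $\hat H(\nu)-H(p)=\Omega(n/k)$.*

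Both the threshold and the size of the error are sharp.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for each $\epsilon>0$ and large $k$. Use the cutoff rule and a geometric mesh with $\eta\le\log^{-C}k$. Let $k/\log^2k\le n\le k\log k$ and $p\in\mathcal D^n$. With probability at least $1-1/k$:*

1. *If $1+\alpha\le\eta^2\sqrt k$, every admissible $\nu$ has $|\hat H(\nu)-H(p)|=O\big(\frac nk\cdot\frac{\log k}{\log(2/\eta)}\big)$.*
2. *If $(1+\eta^2\sqrt k)\log^Ck\le\alpha\le k^{1/2-\epsilon}$, the returned $\nu$ has $|\hat H(\nu)-H(p)|=O_\epsilon\big(\frac n{k\log k}\big)$.*

For the cutoff rule, slack $\alpha=k^b$ with $0\le b<1/2$, and a sufficiently small constant accuracy, we obtain the following sample sizes. When $k<n$, we apply Theorem 1 with support bound $k$. The lower bound in the last row is from [2].

| Mesh | Draws needed |
|---|---|
| $\eta$ constant | $\Omega(n\log n)$ |
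| $\eta=\log^{-C}k$ | $\Theta(n\log n/\log\log n)$ |
| $\eta=k^{-a}$, with $a>0$ and $2a+b<1/2$ | $\Theta(n)$ |
| $\eta=k^{-a}$, with $b>0$ and $2a+b>1/2$ | $\Theta(n/\log n)$ |

We do not settle the boundary $2a+b=1/2$, or the case of constant slack with $\eta\le k^{-1/4}$.

## C Proof of the lower bounds

Throughout, $P$ denotes a quantity bounded by a fixed power of $\log k$, which may change from line to line. The following is a version of the "faithful sample" lemma of [1].

**Fact 3.** *Let $p$ have at most $k^2$ elements, and fix a set $T$ of them. With probability at least $1-1/k$ the sample is* typical*: each fingerprint entry $\mathcal F_i$ with $i\le k$, each element's count, and the total count of $T$ is within $O(\log k)(1+\sqrt y)$ of its mean $y$ under Poisson sampling.*

*Proof.* For a sample of size $\mathrm{Poi}(k)$, Bernstein's inequality bounds each failure probability by $k^{-5}$. Take a union bound. Conditioning on the sample size being $k$ costs a factor of at most $3\sqrt k$. $\square$

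### C.1 Proof approach

The proof has three parts. First we construct a distribution and an *alias* with nearly the same expected fingerprint. The distribution has atoms between mesh points. The alias lies on the mesh, except possibly for one substantial atom close to zero.

Next we extract two test functions. One is a polynomial, which shows that every sufficiently good fit also has mass close to zero. The other is the dual solution of the first program.

Finally we locate this mass. For a polynomially fine mesh, the polynomial already places it below $\lambda=k^{-\Omega(1)}$. For a coarser mesh, we put the special atom of the alias at a slightly *negative* value. The dual solution must then have positive slope at zero, which pushes the mass toward the bottom of the mesh.

### C.2 A distribution and its alias

**Definition 4.** A mesh is *$(\eta,\omega)$-gapped* if, for every $y\in[\log^{-2}k,\log k]$, the interval $[y,(1+\omega)y]$ contains two consecutive mesh points of ratio at least $1+\eta$. We choose such points and call them the *pair at $y$*.

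The geometric mesh is $(\eta,3\eta)$-gapped. By pigeonhole, the mesh of Theorem 2 is $(k^{-a}\log^{-5}k,\ 4\log^{-4}k)$-gapped. With this value of $\eta$, it satisfies (1) for some $\epsilon>0$.

We choose absolute constants in the order $C_0$ (large), $C_1$ (large), $\kappa$ (small). We then choose $c_1>0$ small in terms of $\epsilon$, and take $k$ large. Constants in factors $e^{O(\cdot)}$ are absolute and do not depend on $C_1$ or $\kappa$. For an integer $m\ge1$, put

$$\rho=\eta^{1/m}e^{-C_0},\qquad \Lambda=e^{C_1m},\qquad A=\kappa m .$$

We use the coordinate $z=\lambda/A$, in which the least mesh point is $z_{\min}=1/(kA)$. There are two cases.

* **Fine case.** The mesh is geometric with $\eta<k^{-c_1}$, or is that of Theorem 2. Set $m=\lfloor c_1\log k\rfloor$ and $z_0=z_{\min}$.
* **Coarse case.** The mesh is geometric with $\eta\ge k^{-c_1}$. Set $m=\lceil\log(2/\eta)\rceil$ if this gives $3\eta\le(10m)^{-3}$. Otherwise $\eta$ exceeds an absolute constant, and we set $m=1$. Set $z_0=-\Lambda^{-7}$.

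In both cases $m\le c_1\log k+2$. Also, either $\omega\le(10m)^{-3}$, or $m=1$ and $\omega\le3$. By (1), $\eta\ge k^{-1/4}$, so $\rho$ is bounded below in terms of $\epsilon$. In the coarse case this bound is absolute, and $\eta\ge e^{-O(m)}$. Our choices ensure

$$z_{\min}\le\Lambda^{-7},\qquad \Lambda^{-3}\le\rho/(8m^2),\qquad\Lambda\ge100.$$

Define nodes $z_0<z_1<\dots<z_{6m}<1$ as follows.

* The *low nodes* are $z_1,\dots,z_{2m}$. For odd $j$, let $z_j=\rho(j/2m)^2$. For even $j$, let $z_j$ be the lower point of the pair at $\rho(j/2m)^2$.
* The *far nodes* form $m$ groups of four. Group $i$, for $1\le i\le m$, consists of the point $\frac{m+i}{16m}$, both points of the pair at $\frac{m+i+1/2}{16m}$, and the midpoint of that pair.

Let $S$ be the union of the $2m$ pairs used. Then $|S|=4m$, $\prod_{s\in S}s=\rho^{2m}e^{\pm O(m)}$, and $z_j\in S$ for every even $j>0$. Let $W(z)=\prod_j(z-z_j)$, and define the normalized divided difference

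$$\sigma=\sum_{j=0}^{6m}\frac{W'(z_0)}{W'(z_j)}\,\delta_{z_j}=\sigma_+-\sigma_- .$$

Its weights alternate in sign. Hence $\sigma_+$ is $\delta_{z_0}$ plus a measure on $S$.

**Lemma 5.** *The moments $\int z^j d\sigma$ vanish for $j<6m$, and have absolute value at most $2^j(8\rho)^{2m}$ for all $j$. Moreover,*

$$\int e^{mz}d\sigma_-=O(\sqrt m),\qquad \int \frac{e^{mz}}z\,d\sigma_-=O(m^2/\rho).$$

*Proof.* The divided difference of $z^j$ is a sum of $\binom j{6m}$ monomials in the nodes, and $|W'(z_0)|\le(8\rho)^{2m}$. This proves the first assertion.

Consider a low node $z_j$, and put $N=2m$. If $z_0,\dots,z_N$ were exactly proportional to $0^2,\dots,N^2$, their contribution to $|W'(z_0)/W'(z_j)|$ would be

$$\frac{2\,(N!)^2}{(N-j)!\,(N+j)!}\le2e^{-j^2/(4m)}.$$

For $m>1$, rounding the even nodes changes each difference by a factor $1\pm4m\omega$, and so changes this contribution by a bounded factor. For $m=1$ the same conclusion is immediate. Moving $z_0$ away from zero also costs a bounded factor, since $\prod_i(1\pm 1/(2i^2))$ converges.

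The far nodes, together with the factor $e^{mz_j}$, contribute $\exp(O(mz_j))=\exp(O(\rho j^2/m))$. For large $C_0$ we conclude that

$$e^{mz_j}|\sigma\{z_j\}|=O(e^{-j^2/(8m)}).$$

Now consider a far node $z$ in group $i$. It is at distance $\Omega(1)$ from $z_0$ and the low nodes, and $\Omega(|i-i'|/m)$ from group $i'$. Within its own group, at most two distances are as small as $\Omega(\eta)$, and the others are $\Omega(1/m)$. Thus $|W'(z)|\ge\eta^2e^{-O(m)}$.

Since $\rho^{2m}=\eta^2e^{-2C_0m}$, the far nodes have total absolute weight at most $e^{-m}$ for large $C_0$. Summing these estimates proves both bounds. $\square$

Define

$$\mu_0=\sigma_-+e^{-2m}\sum_{s\in S}\delta_s,\qquad \mu_1=\mu_0+\sigma .$$

The alias $\mu_1$ has a unit atom at $z_0$, weight at least $e^{-2m}$ at each point of $S$, and no other mass.

Let $K$ be a small absolute constant times $n\kappa\rho/m$. We associate measures $\mu$ in the variable $z$ with measures $\nu$ in the variable $\lambda$ by

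$$d\nu=Ke^{\lambda}\,d\mu .$$

By Lemma 5, the measure $\nu_0$ associated with $\mu_0$ has support size at most $n/2$ and mass $O(K\sqrt m)\le k/2$. To obtain $p\in\mathcal D^n$, round down the number of elements at each atom of $\nu_0$, and give the remaining probability to one *heavy* element. Let $T$ be the set of other elements, which we call *light*.

By (1), $K\ge k^{2\epsilon}/P$. From now on the sample is typical.

### C.3 Two test functions

Write $d_j=\sqrt{A^j/j!}$.

**Lemma 6.** *Under either rule, the rows include $1,\dots,4m+2$, and there are at most $P$ of them. The retained mesh contains $S$ and lies below $\lambda=P$. Furthermore,*

$$D(\nu_0)\le P,\qquad \big|M-|\nu_0|\big|\le P\sqrt K,\qquad \sum_{\text{rows}}\sqrt{\mathcal F_i}\le e^{O(m)}\sqrt K.$$

*Finally, $\sqrt K\,d_j\,w_{j+1}$ is at most $e^{O(m+j)}$ for every row $j+1$, and at least $e^{-O(m)}$ for $j\le4m+1$.*

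*Proof.* The measure $\mu_0$ lies in $[0,1]$, has mass $O(\sqrt m)$, and puts mass at least $e^{-2m}$ above $1/16$. Hence

$$\varphi_{j+1}(\nu_0)=\frac{Kd_j^2}{j+1}\int z^jd\mu_0=Kd_j^2\,e^{\pm O(m+j)}.\tag{2}$$

Light elements appear at most $\log^2k$ times, and both rules treat the heavy element empirically. The sparse rule removes at most $P$ further draws. Rounding $\nu_0$ to $p$ changes each row's expectation and the light mass by at most $P$. The three displayed bounds now follow from Fact 3 and (2).

If the quantity in (2) is at least $\log^5k$, then $\mathcal F_{j+1}$ is within a factor of two of it and is not sparse. For small $c_1$, this covers all $j\le\max(4m+1,\sqrt{\log k})$. In particular $i_{\max}\ge4m+2>A$, which gives the claims about the rows and mesh.

Every remaining row has $j>\sqrt{\log k}$, and so

$$w_{j+1}\le1\le 2^j\varphi_{j+1}(\nu_0)^{-1/2}.$$

In each case, (2) gives the stated bounds on the weights. $\square$

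The first test function is

$$R(z)=\prod_{s\in S}(1-z/s).$$

It is nonnegative on the mesh, because $S$ is a union of pairs of consecutive mesh points. Put

$$v=D_{\rm opt}/\sqrt K,\qquad \beta=\rho^{2m}\kappa^{2m+1/2},\qquad\theta=\beta\Lambda^{-10}.$$

Here $\theta/\Lambda$ is at least $\eta^2e^{-C'm}$ for an absolute constant $C'$. By (1), for small $c_1$,

$$(\alpha+\Lambda P)/\sqrt K\le k^{-\epsilon/2}\,\theta.\tag{3}$$

**Lemma 7.** *There is an entire function $G(z)=\sum_j g_jz^j$, nonnegative on the retained mesh, such that*

$$\sum_{j\ge J}4^j|g_j|\le e^{O(m)}\kappa^{J/2}\quad\text{for }J\in\{4m+1,\,6m\},\tag{4}$$

$$\int G\,d\mu_1\le\theta-v.\tag{5}$$

*If $\mu$ is associated with an admissible $\nu$, then*

$$\int G\,d\mu\le k^{-\epsilon/2}\theta,\tag{6}$$

$$\Big|\int Q\,d\mu-Q(z_0)\Big|\le\frac{\Lambda}{\beta}(v+\theta)\quad\text{for }Q\in\{R,\ zR\}.\tag{7}$$

*Proof.* Linear programming duality gives numbers $t_i\in[-1,1]$ and $\gamma$ such that

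$$\Psi(\lambda)=\gamma+\sum_{\text{rows}}t_iw_i\frac{e^{-\lambda}\lambda^{i-1}}{i!}$$

is nonnegative on the mesh and $D_{\rm opt}=-\gamma M-\sum_i t_iw_i\mathcal F_i$. Consequently, every finitely supported measure $\nu'$ satisfies

$$\int\Psi\,d\nu'\le D(\nu')-D_{\rm opt}+\gamma(|\nu'|-M).\tag{8}$$

Evaluating $\Psi$ at $1/k$ gives $\gamma\ge-w_1-1/k$. Since $D_{\rm opt}\ge0$, we also have $\gamma M\le\sum_i\sqrt{\mathcal F_i}$. As $M\ge e^{-O(m)}K$, Lemma 6 yields $|\gamma|\sqrt K\le e^{O(m)}$.

Set $G(z)=\sqrt K\,e^{Az}\Psi(Az)$, so that $\int G\,d\mu'=K^{-1/2}\int\Psi\,d\nu'$ for associated measures. Taking $t_i=0$ outside the rows, its coefficients satisfy

$$|g_j|=\sqrt K\,d_j^2\,\Big|\gamma+\frac{t_{j+1}w_{j+1}}{j+1}\Big|\le e^{O(m+j)}d_j .$$

For $j\ge3m$ we have $d_j\le\kappa^{j/2}$, which gives (4) for small $\kappa$. Inequality (6) follows from (8) and (3).

Applying (8) to $\nu_0$ gives $\int G\,d\mu_0\le\theta/2-v$. By Lemma 5 and (4),

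$$\Big|\int G\,d\sigma\Big|\le e^{O(m)}\rho^{2m}\kappa^{3m}\le\Lambda\beta\kappa^{m/2}\le\theta/2,$$

provided $\kappa\le e^{-24C_1}$. Adding these bounds proves (5).

For $j\le4m+1$ we have $d_j\ge(\kappa/5)^{2m+1/2}$. The lower bound on the weights in Lemma 6 therefore gives

$$\Big|\int z^j\,d(\mu-\mu_0)\Big|\le \frac{e^{O(m)}}{d_j}\cdot\frac{D(\nu)+D(\nu_0)}{\sqrt K}\le e^{O(m)}\kappa^{-2m-1/2}(v+\theta).$$

The absolute values of the coefficients of $Q$ sum to at most $e^{O(m)}\rho^{-2m}$. Also, $Q$ has degree less than $6m$ and vanishes on $S$, so $\int Q\,d\mu_0=\int Q\,d\mu_1=Q(z_0)$. This proves (7). $\square$

### C.4 Near-optimal fits put mass near zero

**Lemma 8.** *There is $c_2>0$, depending only on $\epsilon$, such that every admissible $\nu$ has $\nu([0,k^{-c_2}])\ge K/8$.*

*Proof.* Put $z_*=\Lambda^{-3}$. We first show that $v\le4\beta\Lambda^{-6}$.

In the fine case, $\mu_1$ lies on the mesh. Thus (5) gives $v\le\theta$.

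In the coarse case, $zR(z)$ is nonnegative on the mesh but at most $-\Lambda^{-7}$ at $z_0$. Hence (7) gives $v+\theta\ge\beta\Lambda^{-8}$. Let $Y=-G(z_0)$. By (5),

$$Y\ \ge\ v-\theta+e^{-2m}\sum_{s\in S}G(s),\qquad\text{where } v-\theta\ge\tfrac12\beta\Lambda^{-8}.\tag{9}$$

In particular, $|G|\le e^{2m}Y$ on the $4m+1$ points of $\{z_0\}\cup S$. We interpolate $G$ at these points.

The product of the distances from any one of them to the others is at least $e^{-O(m)}$. Indeed:

* the two points of a pair are at least $\eta\rho/m^2\ge e^{-O(m)}$ apart;
* low pairs $i,i'$ are $\Omega((i-i')^2/m^2)$ apart, counting $z_0$ as index $0$;
* far pairs $i,i'$ are $\Omega(|i-i'|/m)$ apart, and are at distance $\Omega(1)$ from the remaining points.

The Lagrange interpolant is therefore at most $e^{O(m)}Y$ in modulus on the disc $|z|\le2$. The remainder is

$$(z-z_0)\prod_{s\in S}(z-s)\cdot G[z_0,S,z],$$

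where the last factor is a divided difference. On the same disc, this factor is at most $\sum_{j\ge4m+1}4^j|g_j|$. By (4) and the absolute lower bound on $\rho$, the remainder is at most $e^{O(m)}\beta$. Cauchy's estimate now gives

$$|G'|,\ |G''|\le\Lambda(Y+\beta)\quad\text{on }[-1,1].\tag{10}$$

We have $G(z_0)=-Y$, $G(z_{\min})\ge0$ and $z_{\min}-z_0\le2\Lambda^{-7}$. So some $\zeta\in(z_0,z_{\min})$ has $G'(\zeta)\ge Y\Lambda^7/2$. Comparison with (10) gives $Y\le3\beta\Lambda^{-6}$, and then (9) gives $v\le4\beta\Lambda^{-6}$, as claimed.

By (9) we also have $G'(\zeta)\ge\beta/(4\Lambda)$. Since $|G''|\le2\Lambda\beta$, we obtain a further conclusion in the coarse case:

$$G'\ge\frac{\beta}{4\Lambda}-4\Lambda\beta z_*\ge\frac\beta{5\Lambda}\quad\text{on }[0,z_*].\tag{11}$$

In both cases, now consider $Q_*(z)=(1-z/z_*)R(z)$. It is at most $1$ on $[0,z_*]$, nonpositive on the rest of the mesh, and at least $1/2$ at $z_0$. By (7) and the bound on $v$,

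$$\mu([0,z_*])\ge\int Q_*\,d\mu\ge\tfrac12-10\Lambda^{-2}\ge\tfrac14.$$

In the fine case $Az_*=k^{-\Omega(1)}$, and we are done because $d\nu\ge K\,d\mu$.

In the coarse case, (6), (11) and the nonnegativity of $G$ on the mesh give

$$\int_{[0,z_*]}(z-z_{\min})\,d\mu\le k^{-\epsilon/2}.$$

By Markov's inequality, $\mu$ has mass at least $1/8$ on $[0,\,z_{\min}+8k^{-\epsilon/2}]$. Multiplying this endpoint by $A\le\log k$ proves the lemma. $\square$

*Proof of Theorems 1 and 2.* Let $\hat\nu$ be an admissible $\nu$ together with the empirical part. Both $\hat\nu$ and $\nu_p$ have mass $k$, so

$$k\big(\hat H(\nu)-H(p)\big)=\int\log\lambda\,d\nu_p-\int\log\lambda\,d\hat\nu .$$

The count of the heavy element is $k$ minus the total count of $T$, and so is within $P\sqrt K$ of its mean. Its two contributions cancel up to $P\sqrt K$. Light elements treated empirically contribute at most $P$ to the second integral.

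The light part of $\nu_p$ has mass $O(K\sqrt m)$ and lies above $\log^{-2}k$. The measure $\nu$ has mass $O(K\sqrt m)$ and lies below $P$. Lemma 8 therefore gives

$$k\big(\hat H(\nu)-H(p)\big)\ge\frac{c_2}8K\log k-O(K\sqrt m\log\log k)-P\sqrt K=\Omega(K\log k).$$

Finally, $K=\Omega(n/m)$. We have $m=O(\log(2/\eta))$ in Theorem 1, and $m=O(\log k)$ in Theorem 2. $\square$

## D Proof of the upper bounds

We use the hypotheses of Theorem 3. Let $T$ be the set of elements with $\lambda\le B+B^{2/3}$, let $\nu_T$ be their measure, and assume the sample is typical. Elements outside $T$ contribute $o(1)$ in total to the expectation of each row.

### D.1 A good candidate

**Lemma 9.** *Some candidate has support size at most $2n$ and misfit at most $P(1+\eta^2\sqrt k)$.*

*Proof.* Fact 3 gives $D(\nu_T)\le P$ and $w_i\varphi_i(\nu_T)\le P\sqrt{|\nu_T|}$.

Move all mass of $\nu_T$ below $1/k$ to $1/k$. This does not increase the support size, and changes each row by $O(1)$. Split every other element fractionally between its two neighboring mesh points, preserving both count and mass.

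Write $\mathrm{poi}(\lambda,i)=e^{-\lambda}\lambda^i/i!$. For $i\le B$ and $\lambda\le2B$,

$$\lambda^2\,|\partial_\lambda^2\mathrm{poi}(\lambda,i)|=O(B^2)\,\mathrm{poi}(\lambda,i).$$

Since $\eta B\le 1$, the function $\mathrm{poi}(\cdot,i)$ changes by a bounded factor across each mesh gap. The splitting thus changes row $i$ by $O(\eta^2B^2)\varphi_i(\nu_T)$, and the misfit by at most $P\eta^2\sqrt k$.

It remains to correct the mass. If $M\ge|\nu_T|$, put the excess on the largest retained mesh point. This adds at most $k/B\le n$ elements and $o(1)$ misfit.

Otherwise, scale the measure by $1-t=M/|\nu_T|$. No element of $T$ is treated empirically, so Fact 3 gives $t\le P/\sqrt{|\nu_T|}$. The scaling therefore costs at most $P(1+\eta^2\sqrt k)$. $\square$

### D.2 Small misfit implies small entropy error

**Proposition 10.** *Let $k^{-1/2}\le\delta\le\log^{-C}k$, and put $L=\frac12\log(1/\delta)$. Every candidate $\nu$ with $D(\nu)\le\delta\sqrt k$ has entropy error $O(n\log k/(kL))$. If its support size is at most $2n$, the error is $O(n/(kL))$.*

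*Proof.* Let $\nu'$ be the true measure of the elements not treated empirically. It includes $\nu_T$ and lies below $B+3B^{2/3}$.

Each element outside $T$ has relative counting error $O(\log k/\sqrt B)$, and the total count of $T$ has error at most $P\sqrt k$. Hence the empirical part and the difference $M-|\nu'|$ contribute $O(\log^{-5}k)$ to the entropy error. This leaves

$$\hat H(\nu)-H(p)=\frac1k\int\log(\lambda/B)\,d(\nu'-\nu)+O(\log^{-5}k).\tag{12}$$

For $j<B$, the misfit bound and Fact 3 give

$$\Big|\int\mathrm{poi}(\lambda,j)\,d(\nu-\nu')\Big|\le P\delta k.\tag{13}$$

We now approximate the logarithm by combinations of these Poisson functions. Define the entire functions

$$g(x)=\frac1x\Big(1-\frac{\sin^2\sqrt x}{x}\Big),\qquad f(x)=\int_0^xg(y)\,dy.$$

For $x>0$ and a suitable constant $c_0$,

$$g(x)=\Theta\Big(\frac1{1+x}\Big),\qquad |f(x)-\log x-c_0|=O(\log(1+1/x)).\tag{14}$$

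For complex $x$, both functions are $O(1+|x|)\,e^{2|\operatorname{Im}\sqrt x|}$.

Let $B'=B/\log^2k$ and $q=1-1/B'$. For $F\in\{1,f,g\}$, expand

$$e^{-\lambda/B'}F(L\lambda)=\sum_j a_j\,\mathrm{poi}(\lambda,j).$$

Here $a_j/j!$ is the $j$th Taylor coefficient of $e^{q\lambda}F(L\lambda)$. With $y=|\operatorname{Im}\sqrt\lambda|$, we have $\operatorname{Re}\lambda=|\lambda|-2y^2$ and $2\sqrt Ly-2qy^2\le L$. Cauchy's estimate on the circle $|\lambda|=j/q$ gives

$$|a_j|=O\big(L(j+1)^2q^je^L\big),$$

and this bound is immediate for $j=0$. The terms with $j\ge B$ are negligible, since $q^B\le e^{-\log^2k}$. By (13), for large $C$,

$$\Big|\int e^{-\lambda/B'}F(L\lambda)\,d(\nu-\nu')\Big|\le P\sqrt\delta\,k\le k\log^{-5}k.\tag{15}$$

Next let $r(\lambda)=(1-e^{-\lambda/B'})\log(\lambda/B)$ on $(0,B]$, and let $r=0$ elsewhere. It satisfies

$$|r(x)-r(y)|=O\big((1+|x-y|)\log B/B'\big).$$

A Poisson variable of mean at most $2B$ has mean deviation $O(\sqrt B)$. It follows that, throughout $(0,B+3B^{2/3}]$,

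$$\sum_{j<B}r(j)\,\mathrm{poi}(\lambda,j)=(1-e^{-\lambda/B'})\log(\lambda/B)+O(\log^{-5}k).$$

Combining this with (12)–(15) yields

$$|\hat H(\nu)-H(p)|\le\frac{O(1)}k\int e^{-\lambda/B'}\log\Big(1+\frac1{L\lambda}\Big)\,d(\nu+\nu')+O(\log^{-4}k).$$

The integrand is at most $1/(L\lambda)$. So any measure of support size at most $2n$, including $\nu'$, contributes $O(n/L)$. Since $n/(kL)\ge\log^{-3}k$, the second assertion follows.

For the first assertion, recall that $\nu$ lies on $\lambda\ge1/k$. There, by (14), the integrand is $O(\log k)\,e^{-\lambda/B'}g(L\lambda)$. By (14) and (15),

$$\int e^{-\lambda/B'}g(L\lambda)\,d\nu\le O(n/L)+k\log^{-5}k=O(n/L).\qquad\square$$

*Proof of Theorem 3.* In case 1, Lemma 9 shows that every admissible candidate has misfit at most $P\eta^2\sqrt k\le\eta\sqrt k$. Apply Proposition 10 with $\delta=\eta$.

In case 2, the candidate of Lemma 9 has misfit at most $\alpha$, so it is admissible. The returned candidate therefore has support size at most $2n$ and misfit at most $2\alpha$. Apply Proposition 10 with $\delta=2k^{-\epsilon}$. $\square$

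The proof also measures what the estimator loses by not using $n$. Suppose $k^{-1/4}\le\eta\le\log^{-C}k$, and minimize the misfit subject to support size at most $2n$. By Lemma 9 and Proposition 10, the error is $O(n/(k\log(1/\eta)))$. This is smaller than the lower bound of Theorem 1 by a factor of order $\log k$, on the same mesh.

## E The published implementation

The code of [1] combines a fixed mesh ratio with the sparse rule. This causes a second, simpler failure, because frequent elements can enter the programs where the mesh is wider than a Poisson distribution. The cutoff rule prevents the following example, but not that of Theorem 1.

**Theorem 4.** *Fix $\eta\in(0,1]$ and $t\in(1/3,1)$, and let $n=\lfloor k^t\rfloor$ and $\alpha\le k^{1/4}$. Use the geometric mesh and the sparse rule. For large $k$ there is $p\in\mathcal D^n$, with just two distinct probabilities and $H(p)\ge\log n-O(1)$, such that with probability $1-O(1/k)$ every admissible $\nu$ has*

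$$\hat H(\nu)\le\tfrac13\log k+O(\log\log k).$$

*Proof.* Choose a mesh point $\lambda_2=\Theta(k^{2/3}/\log^4k)$, and place $\lceil\sqrt{\lambda_2}\log^3k\rceil$ elements there. Their total probability is $O(\log^{-3}k)$.

Spread the remaining probability uniformly over between $n/5$ and $n/2$ elements. Choose their number so that their common value $\lambda_1=\Theta(k^{1-t})$ is within a factor $1+o(1)$ of the midpoint of a mesh gap. Then $H(p)\ge\log n-O(1)$.

By Fact 3, all counts lie in the two ranges $\lambda_j\pm O(\sqrt{\lambda_j}\log k)$. A Chernoff bound, with the same conditioning, shows that with probability $1-O(1/k)$ a constant fraction of the second group has counts in $(\lambda_2,\lambda_2+\sqrt{\lambda_2}]$. These counts are not sparse.

Thus the mesh ends at $(1+\eta)\lambda_2$, whereas the rows end at $(1+o(1))\lambda_2$. Any mass up to $k$ placed on the last mesh point changes the misfit by $o(1)$.

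Take an admissible $\nu$, and move all its mass below $\lambda_2$ to the last mesh point. For each mesh point $\lambda<\lambda_2$, a $\mathrm{Poi}(\lambda)$ variable falls in one of the two ranges, or beyond the last row, with probability at most $k^{-10}$. Every other row has $\mathcal F_i=0$ and $w_i=1$. The move therefore lowers the misfit by at least

$$\int_{\lambda<\lambda_2}\frac{1-e^{-\lambda}}{\lambda}\,d\nu-o(1)\ \ge\ \frac{\nu([0,\lambda_2))}{2\lambda_2}-o(1).$$

By admissibility this is at most $\alpha$, so $\nu([0,\lambda_2))=O(k^{11/12})$.

It remains to bound the empirical part. Divide the first range into $O(\log k)$ blocks of length $\sqrt{\lambda_1}/2$. A block containing a sparse index holds $O(\sqrt{\lambda_1})$ elements. So the sparse elements of the first group have total empirical probability $O(\lambda_1^{3/2}\log k/k)=k^{-\Omega(1)}$. Those of the second group have total empirical probability $O(\log^{-3}k)$.

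Thus all but $O(\log^{-3}k)$ of the returned probability lies at $\lambda\ge\lambda_2$, and the rest lies at $\lambda\ge1/k$. Hence $\hat H(\nu)\le\log(k/\lambda_2)+o(1)$. $\square$
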